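# Identifying Dependent Competing Risks from Survival after Diagnosis: A Marginalized Illness-Death Model with Three Unspecified Frailties

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cohort such as the UK Biobank, death censors the onset of disease, and the time and type of the first event do not reveal how the two risks depend on each other. We show that survival after diagnosis can reveal it. In our illness-death model each transition has its own frailty, which multiplies an unspecified smooth function of age and covariates. The three frailties are positive, independent of the covariates, and have moments of all orders. Their joint distribution is otherwise arbitrary.

With two continuous covariates and generic marginal hazards, the joint distribution of the latent event times over the observed ages is identified if and only if the frailty distribution avoids an explicit degeneracy, which we call nesting. For frailties with unit means, nesting is excluded whenever the post-diagnosis frailty has different covariances with the other two. This result uses no proportional hazards, no exclusion restriction and no data below the recruitment age.

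We also give conditions for identification under Cox marginal hazards, and a rank condition on the observed distribution that certifies identification. Under the rank condition and smooth sampling densities, the cross-ratio of disease and death can be estimated at rate $n^{-1/2+\varepsilon}$ at each point of a dense open set.

## 1 Introduction

Population biobanks enroll adults in middle age, measure their genetic and environmental risk factors, and record their diagnoses and deaths. Two questions are commonly asked of such data. How long would people live if a disease were prevented? And does a risk factor for the disease also affect survival after diagnosis? Both answers depend on unobserved heterogeneity. People who become ill may have been prone to die anyway, and patients with a low genetic score may have become ill because they are frail in other ways.

Gorfine, Keret, Ben Arie, Zucker and Hsu (2021) analyzed colorectal cancer in the UK Biobank with a marginalized illness-death model. They specified Cox models for the marginal hazards and let the conditional hazards, which are generally not proportional, be determined by one shared frailty from a parametric family. They left more flexible dependence as an open direction, as did Kats and Gorfine (2023). Putter and van Houwelingen (2015) discuss the underlying question of whether frailties in multi-state models are identifiable.

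The obstacle is classical. The time and type of the first event are compatible with independent risks (Cox, 1959; Tsiatis, 1975), and indeed with any sufficiently regular copula (Zheng and Klein, 1995). Existing remedies restrict either the dependence or the covariate effects. Fine, Jiang and Chappell (2001), Xu, Kalbfleisch and Tai (2010) and Chen (2012) use parametric copulas or frailties. Jiang and Haneuse (2017) leave a shared frailty unspecified, but use parametric transformations and errors.

The closest results with unrestricted dependence are those of Heckman and Honoré (1989) and Abbring and van den Berg (2003a). They need time and covariate effects that separate, and information near time zero. Abbring and van den Berg (2003b) also observe what follows the first event, but recover the dependence from the proportional structure of the first transition. Lee and Lewbel (2013) avoid time zero by assuming accelerated failure times. Recent work uses exclusion restrictions to recover ratios of covariate effects (Shih, Lo and Wilke, 2026) or an Archimedean copula (Tedesco, 2026).

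These results do not cover a marginalized model with an unspecified frailty vector, because in that model every frailty distribution fits the first transition exactly. Any information on dependence must come from the deaths of patients. This paper makes three contributions.

(i) For two continuous covariates and generic marginal hazards, we determine exactly which frailty distributions allow the latent event times to be identified from an age window (Theorem 1).

(ii) For Cox marginal hazards, with a purely prognostic covariate direction and nondegenerate coefficients and baselines, the same characterization holds in cohorts followed from time zero. A stronger frailty condition suffices under delayed entry (Theorem 2). Within-person hazard ratios after diagnosis are then identified as well.

(iii) For two covariates, we give an observable rank condition that implies identification, show that it holds in a large class of Cox models, and construct an estimator of the cross-ratio (Theorems 3 and 4).

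We regard the marginal hazards as the inputs of a control system whose hidden state is the pair of conditional cumulative hazards. Reconstructing such a system from iterated derivatives of its outputs is an idea from realization theory (Sussmann, 1977; Hermann and Krener, 1977). Our genericity proof adapts the counting argument associated with Hilbert's thirteenth problem (Hilbert, 1902). Our counterexamples use subordination, as in Hering, Hofert, Mai and Scherer (2010).

Section 2 presents the model and the general characterization. Section 3 treats Cox marginal hazards, Section 4 the rank condition and estimation, and Section 5 the limitations. The proofs are in the Supplementary Material.

## 2 Methods: unrestricted marginal hazards

### 2.1 Models

Index the transitions healthy to diseased, healthy to dead, and diseased to dead by $k=1,2,3$. The covariate vector $Z$ takes values in a connected open set $\mathcal Z\subset\mathbb R^d$. The frailty vector $\omega=(\omega_1,\omega_2,\omega_3)\in(0,\infty)^3$ is independent of $Z$, and its distribution $F$ has moments of all orders. Given $\omega$ and $Z=z$, the hazard of transition $k$ at age $t$ is
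$$\omega_k\,\alpha_k(t|z),\qquad k=1,2,3,$$
where $\alpha_k$ is positive and smooth on $[0,\tau)\times\mathcal Z$, with $\tau<\infty$. Throughout, smooth means $C^\infty$. As in Gorfine et al. (2021), $\alpha_3$ does not depend on the age at diagnosis. A *model* is any such pair $(F,\alpha)$.

Write $A_k(t|z)=\int_0^t\alpha_k(u|z)\,du$, $p=(s,z)$ and $A(p)=(A_1(s|z),A_2(s|z))$. For $x\in[0,\infty)^2$ and $y\ge0$, let
$$L(x,y)=E\exp(-x_1\omega_1-x_2\omega_2-y\omega_3),\qquad L_0(x)=L(x,0).$$
With $\partial_k=\partial/\partial x_k$, define
$$\Lambda(x,y)=-\log\frac{\partial_1L(x,y)}{\partial_1L_0(x)},\qquad m_k=-\partial_k\log L_0\ \ (k=1,2),\qquad m_3(x)=\partial_y\Lambda(x,0).$$
The function $\Lambda(x,\cdot)$ is an increasing bijection of $[0,\infty)$. Denote its inverse by $\Gamma(x,\cdot)$. These functions are smooth up to the boundary. They are real analytic when $x$ lies in $Q=(0,\infty)^2$ and the remaining argument, if any, is positive.

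Given $z$, the density of diagnosis at $s$ followed by survival beyond $t$ is $-\alpha_1(s|z)\,\partial_1L\{A(p),A_3(t|z)-A_3(s|z)\}$. The marginal cumulative hazard of death after diagnosis at $s$ is therefore
$$H(t|s,z)=\Lambda\{A(p),\,A_3(t|z)-A_3(s|z)\}.\tag{1}$$
Let $h_1,h_2$ be the marginal hazards of the first two transitions. Let $h_3(p)=\partial_tH(t|s,z)|_{t=s}$ be the marginal hazard of death immediately after diagnosis. Then
$$h_k(p)=\alpha_k(s|z)\,m_k\{A(p)\},\qquad k=1,2,3.\tag{2}$$

**Lemma 1.** *For every $F$ as above and every positive smooth $h=(h_1,h_2,h_3)$ on $[0,\tau)\times\mathcal Z$, exactly one model has frailty distribution $F$ and marginal hazards $h$.*

This is the marginalization of Glidden and Self (1999) and Gorfine et al. (2021), with one change. We prescribe the post-diagnosis hazard only at $t=s$, because it cannot in general be made free of $s$ for all $t>s$. For example, under a shared gamma frailty with mean 1 and variance $\theta>0$,
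$$\partial_tH(t|s,z)=\frac{(1+\theta)\alpha_3(t|z)}{1+\theta\{A_1(s|z)+A_2(s|z)+A_3(t|z)-A_3(s|z)\}},$$
which depends on $s$ unless $\alpha_3=\alpha_1+\alpha_2$. This dependence on $s$ is the information that we use.

### 2.2 Data and target parameters

Let $c_L\in[0,\tau)$ be the minimal recruitment age, let $\Omega=(c_L,\tau)\times\mathcal Z$, and fix any $\delta>0$. Two models are *equivalent* if they have the same $h_1,h_2$ on $\Omega$, and the same $H(t|s,z)$ for $(s,z)\in\Omega$ and $s\le t<\min(s+\delta,\tau)$. These functions are determined by a cohort with independent entry and censoring whose risk sets cover the stated ranges. A parameter is *identified* if it takes the same value in every model equivalent to the true one.

Consider a subject who is healthy at age $s$. Given $\omega$, let $T_1^*,T_2^*,T_3^*$ be independent, with hazards $\omega_k\alpha_k(t|z)$ for $t>s$. In the model, these are the age at diagnosis if death is removed, the age at death if the disease is prevented, and the age at death if the disease occurs at $s$. Our target is their joint survival function,
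$$S^*(t_1,t_2,t_3|p)=\frac{L\{(A_1(t_1|z),A_2(t_2|z)),\,A_3(t_3|z)-A_3(s|z)\}}{L_0\{A(p)\}},$$
for $p\in\Omega$ and $s\le t_k<\tau$. It determines the net survival function $S^*(s,t,s|p)$. It also determines the cross-ratio $\chi\{A(p)\}$ of disease and death (Oakes, 1989), where
$$\chi=\frac{L_0\,\partial_1\partial_2L_0}{\partial_1L_0\,\partial_2L_0}.$$
The cross-ratio equals 1 for independent risks and $1+\theta$ for the shared gamma frailty.

A second target is $\alpha_3$ on $\Omega$, up to a constant factor. This gives the within-person hazard ratios $\alpha_3(t|z)/\alpha_3(t|z')$.

### 2.3 Identification

Call $F$ **nested** if $L(x,y)=\Phi\{L_0(x),y\}$ for some function $\Phi$. Examples are $\omega_1=\omega_2$, which includes every shared frailty, and $\omega_3$ independent of $(\omega_1,\omega_2)$.

**Proposition 1.** *If $F$ is nested, then for every $d$, $h$ and $c_L$, neither the cross-ratio nor the net survival function is identified at any $p\in\Omega$.*

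Thus the dependence estimated under a shared frailty rests on the assumption that the frailty is shared. For generic marginal hazards, nesting is the only obstruction.

**Theorem 1.** *Let $d=2$. There is a nonzero polynomial $P$ in the partial derivatives of $h_1,h_2,h_3$ of orders $0$ to $40$, the same for all models, with the following property. Suppose that*

(G) *$P$, evaluated at the derivatives of $h$, is nonzero on a dense subset of $\Omega$.*

*Then $S^*$ is identified if and only if $F$ is not nested.*

*Condition (G) is generic. For any positive smooth $h^0$, it holds for $h_k=h_k^0e^{q_k}$ for Lebesgue-almost every triple of polynomials $q_k(s,z)$ of degree at most 40.*

Condition (G) involves only observed hazards. The competing models may have any frailty distribution allowed in Section 2.1. When $d>2$, the theorem can be applied with all but two covariates held fixed.

To describe the method, define the operators $X_k=m_k^{-1}\partial_k$, $k=1,2$. By (2), for smooth $f$,
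$$\partial_s\{f(A)\}=h_1\,(X_1f)(A)+h_2\,(X_2f)(A).\tag{3}$$
Next, index the time after diagnosis by the cumulative hazard $\lambda$, and define the observable function
$$W(p,\lambda)=-\partial_sH(t|s,z),\quad\text{evaluated at the }t\text{ with }H(t|s,z)=\lambda .$$

**Lemma 2.**

*(a) With $B_k=X_k\Gamma/\partial_\lambda\Gamma$ for $k=1,2$, and $B_3=1/(m_3\,\partial_\lambda\Gamma)$,*
$$W(p,\lambda)=\sum_{k=1}^3h_k(p)\,B_k\{A(p),\lambda\}.\tag{4}$$

*(b) The cross-ratio satisfies*
$$X_1X_2-X_2X_1=(\chi-1)(X_2-X_1).\tag{5}$$

*(c) $F$ is nested if and only if $(X_2-X_1)\Gamma\equiv0$.*

*(d) If $E(\omega_1\omega_3)/E\omega_1\ne E(\omega_2\omega_3)/E\omega_2$, then $F$ is not nested.*

Part (d) covers, for instance, log-normal and correlated gamma frailties with unit means and $\operatorname{cov}(\omega_1,\omega_3)\ne\operatorname{cov}(\omega_2,\omega_3)$.

The right side of (4) is analytic in $\lambda>0$. We use it to extend $W$ to all $\lambda>0$, and equivalent models have the same extension.

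If the three terms of (4) can be told apart, then (3) and (5) give the cross-ratio. To make this precise, mark the quantities of a second model with a tilde. Say that two equivalent models have the **separation property** if, for every open $U\subset\Omega$ and all smooth $f_k,\tilde f_k$ on $Q$, the identity
$$\sum_{k=1}^3h_kD_k=0\ \text{ on }U,\qquad D_k=f_k(A)-\tilde f_k(\tilde A),\tag{6}$$
implies $D_1=D_2=D_3=0$ on $U$.

Call $F$ **rigid** if, for some $\lambda,\lambda'>0$, the Jacobian of $x\mapsto(B_3(x,\lambda),B_3(x,\lambda'))$ is not identically zero on $Q$. The function $B_3(x,\cdot)$ encodes the distribution of $\omega_3$ among subjects diagnosed when $A=x$, rescaled to mean 1. Rigidity says that this distribution varies with both coordinates of $x$. A rigid $F$ is not nested, since under nesting $B_3$ depends on $x$ only through $L_0(x)$.

**Lemma 3.** *Suppose that two equivalent models have the separation property and that $F$ is not nested. Then $\tilde S^*=S^*$. If, in addition, $c_L=0$ or $F$ is rigid, then $\tilde\alpha_3/\alpha_3$ is constant on $\Omega$.*

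Each of our identification theorems is proved by verifying the separation property.

Some condition on the hazards is necessary. If $\alpha_1=\alpha_2$, the data depend on $F$ only through $E[\omega_k\exp\{-a(\omega_1+\omega_2)-y\omega_3\}]$, $k=1,2$. Replacing $\omega_k$ by $E(\omega_k\mid\omega_1+\omega_2,\omega_3)$ leaves these functions unchanged. When $F$ has a density, it strictly increases the conditional mean of $\omega_1\omega_2$, and hence the cross-ratio.

## 3 Methods: Cox marginal hazards

Cox models form a thin family, to which (G) need not apply. For them we can give explicit conditions. Suppose that
$$h_k(t,z)=h_{0k}(t)\exp(\gamma_k^Tz),\qquad 0\le t<\tau,\quad k=1,2,\tag{7}$$
and put $H_{0k}(t)=\int_0^th_{0k}(u)\,du$. The baselines are unspecified, including at the unobserved ages below $c_L$.

**(C1)** The vectors $\gamma_1,\gamma_2$ are linearly independent. Neither $h_{01}/h_{02}$ nor $(h_{01}/H_{01})/(h_{02}/H_{02})$ is constant on any open subinterval of $(c_L,\tau)$.

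**(C2)** There is a vector $e$ with $\gamma_1^Te=\gamma_2^Te=0$ such that the directional derivative $\partial_eh_3$ is nonzero on a dense subset of $\Omega$.

The baseline condition in (C1) holds for increasing Gompertz hazards with different slopes. Condition (C2) holds if $h_3$ also has Cox form, with a coefficient $\gamma_3$ outside the span of $\gamma_1,\gamma_2$. Together the conditions require $d\ge3$.

**Theorem 2.** *Assume (C1) and (C2), and consider identification among models that satisfy (7).*

*(a) If $c_L=0$, then $S^*$ is identified if and only if $F$ is not nested.*

*(b) If $c_L>0$, then $S^*$ is identified whenever $F$ is rigid.*

*In the identified cases of (a) and (b), $\alpha_3$ is identified on $\Omega$ up to a constant factor.*

Part (b) uses no life table, and does not require the disease to be rare before recruitment.

## 4 Methods: a verifiable condition and estimation

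### 4.1 The rank condition

In this section $d=2$, as when $Z$ consists of a genetic and an environmental score. There are 20 partial derivatives $\partial^\beta$ of order $|\beta|\le3$ in the three variables $p=(s,z_1,z_2)$. Let $\operatorname{rk}(p)$ be the dimension of the span of the 20 functions $\lambda\mapsto\partial^\beta W(p,\lambda)$. By analyticity it is the same on every interval of $\lambda$, so it is determined by the observed distribution.

**Theorem 3.** *Let $d=2$.*

*(a) In every model, $\operatorname{rk}(p)\le19$ on $\Omega$.*

*(b) If $\operatorname{rk}(p)=19$ on a dense subset of $\Omega$, then $F$ is rigid, $S^*$ is identified, and $\alpha_3$ is identified on $\Omega$ up to a constant factor.*

*(c) There is a polynomial $\Pi$ in finitely many mixed moments of $F$ with the following two properties. For all large $N$, it is nonzero for Lebesgue-almost every distribution with $N$ atoms. If $\Pi(F)\neq0$, (7) and (C1) hold, and $h_3=h_{03}(t)\exp(\gamma_3^Tz)$, then the hypothesis of (b) holds for almost every $\gamma_3\in\mathbb R^2$.*

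Here identification is among all models of Section 2.1, whether or not their marginal hazards have Cox form.

### 4.2 Estimation procedure

Suppose that $n$ independent, identically distributed subjects are observed under independent entry and censoring. Each of $h_1$, $h_2$ and $\partial_tH$ is then the ratio of an occurrence density to an exposure density. Fix $p_0=(s_0,z_0)$, and reduce $\delta$ if necessary so that $s_0+\delta<\tau$. Assume that the exposure densities are smooth and positive for $p$ near $p_0$ and $0\le t-s\le\delta$. Choose levels $\lambda_0,\dots,\lambda_{19}$ between $0$ and $H(s_0+\delta/2\,|\,s_0,z_0)$.

**Step 1.** Estimate the three hazards by ratios of kernel estimators. Compute $h$ and $W$ from them, and use these estimates in the remaining steps.

**Step 2.** For $p$ near $p_0$, form the $19\times20$ matrix with entries $\partial^\beta W(p,\lambda_j)$, $j=1,\dots,19$. Let $(c_\beta)$ be its null vector of signed maximal minors. Let $\xi(p)\in\mathbb R^3$ be the coefficient vector of the linear form $\nabla_\zeta^2\sum_{|\beta|=3}c_\beta\zeta^\beta$, where $\nabla_\zeta^2$ is the Laplacian. Write $\xi$ also for differentiation along this vector field.

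**Step 3.** For a function $w(p)$, define $R_1w,R_2w,R_3w$ by the linear equations
$$\sum_{k=1}^3(\xi^ih_k)\,R_kw=\xi^iw,\qquad i=0,1,2.\tag{8}$$

**Step 4.** Put $Y_k=R_k\circ\partial_s$ and $\psi=R_3W(\cdot,\lambda_0)$, and set
$$\widehat\chi=1+\frac{(Y_1Y_2-Y_2Y_1)\psi}{(Y_2-Y_1)\psi}\,(p_0).$$

**Theorem 4.** *Under the hypothesis of Theorem 3(b), there is a dense open set $\Omega_0\subset\Omega$ with the following property. Let $p_0\in\Omega_0$ satisfy the sampling assumptions above. For almost every choice of levels and every $\varepsilon>0$, the kernel and bandwidth can be chosen so that*
$$\widehat\chi-\chi\{A(p_0)\}=O_p(n^{-1/2+\varepsilon}).$$

## 5 Discussion

Under our conditions, the deaths of patients identify the dependence between the two risks that they faced while healthy. The assumptions that carry this information are that the frailties are fixed and independent of the covariates, and that the conditional hazard after diagnosis does not depend on the time since diagnosis. The last assumption deserves scrutiny in cancer data. Theorem 3(a) is a consequence of the model that involves only the observed distribution.

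The distribution $F$ itself is not identified. One can add to $\omega_1$ a gamma variable with shape $\omega_1$ and transform $A_1$ to compensate, without changing the data or $S^*$.

The cross-ratio is recovered from finitely many derivatives. The passage to all of $S^*$ uses analytic continuation, and we claim no rate for it. The estimator of Section 4.2 establishes statistical stability, but it uses high-order derivatives and has not been tried on data. A practical likelihood-based procedure, and the cases of one continuous covariate or only discrete covariates, remain open.

# Supplementary Material

## S1 Proofs of Lemmas 1 and 2

**Lemma 1.** By (2), a model has marginal hazards $h$ exactly when
$$\partial_sA_k=h_k/m_k(A)\quad(k=1,2),\qquad A(0,z)=0,\qquad\alpha_3=h_3/m_3(A).\tag{S1}$$
The $m_k$ are smooth and positive on the closed quadrant. The differential equation therefore has a unique local solution, which enters $Q$ and is smooth in $(s,z)$. Since $X_k\log L_0=-1$, the solution satisfies
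$$L_0\{A(s,z)\}=\exp\Big\{-\int_0^s(h_1+h_2)(u,z)\,du\Big\}.\tag{S2}$$
As $L_0(x)\to0$ when $|x|\to\infty$, the solution cannot explode before $\tau$. ∎

**Lemma 2.** (a) Differentiating $\Lambda\{x,\Gamma(x,\lambda)\}=\lambda$ gives $\partial_y\Lambda=1/\partial_\lambda\Gamma$ and $\partial_k\Lambda=-\partial_k\Gamma/\partial_\lambda\Gamma$. By (1),
$$W=(\alpha_1\partial_1\Gamma+\alpha_2\partial_2\Gamma+\alpha_3)/\partial_\lambda\Gamma.$$
Substituting (2) gives (4).

(b) We have $\partial_1m_2=\partial_2m_1=(1-\chi)m_1m_2$. Hence
$$X_1X_2f=\frac{\partial_1\partial_2f}{m_1m_2}+(\chi-1)X_2f.$$
Subtract the same identity with the indices exchanged.

(c) Each ray from the origin meets each level set $\{L_0=u\}$, $0<u<1$, exactly once. The level sets in $Q$ are thus connected curves, with tangent field $X_2-X_1$. It follows that $(X_2-X_1)\Gamma\equiv0$ if and only if $e^{-\Lambda(x,y)}=G\{L_0(x),y\}$ for some $G$.

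If this holds, integrating $\partial_1L=G(L_0,y)\,\partial_1L_0$ from $x_1$ to $\infty$ gives $L(x,y)=\int_0^{L_0(x)}G(u,y)\,du$. So $F$ is nested. Conversely, if $F$ is nested, then $\Phi$ is smooth, as one sees by setting $x_2=0$, and
$$e^{-\Lambda(x,y)}=(\partial_u\Phi)\{L_0(x),y\}.\tag{S3}$$

(d) Nesting implies $X_1L=X_2L$. Differentiate in $y$ and let $(x,y)\to0$. This gives $E(\omega_1\omega_3)/E\omega_1=E(\omega_2\omega_3)/E\omega_2$. ∎

## S2 Proof of Proposition 1

Fix $b\ge0$. Given $\omega$, let $G_b$ be gamma distributed with shape $b\omega_1$ and scale 1, with $G_0=0$. Let $F^b$ be the distribution of $(\omega_1+G_b,\ \omega_1+G_b,\ \omega_3)$. It has moments of all orders.

Put $\rho(a)=a+b\log(1+a)$ and $\varphi(a)=L_0(a,0)$. Then
$$L^b(x,y)=L\{(\rho(x_1+x_2),0),y\}=\Phi\{L_0^b(x),y\},\qquad L_0^b(x)=\varphi\{\rho(x_1+x_2)\}.$$
Thus $F^b$ is nested, with the same $\Phi$.

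Use Lemma 1 to combine $F^b$ with the true $h$. By (S2), $L_0^b(A^b)=L_0(A)$. By (S3), $\Lambda^b(A^b,\cdot)=\Lambda(A,\cdot)$. It follows that $\alpha_3^b=\alpha_3$ and $H^b=H$. All these models are therefore equivalent to the true one.

Their cross-ratios are
$$\chi^b(A^b)=\frac{\varphi\varphi''}{(\varphi')^2}+\frac{\varphi}{\varphi'}\,\frac{\rho''}{(\rho')^2}.$$
Here $\varphi$ and its derivatives are evaluated at $\varphi^{-1}\{L_0(A)\}$, which is free of $b$, and the derivatives of $\rho$ at $A_1^b+A_2^b$. The second term is zero for $b=0$ and positive for $b>0$. So the cross-ratio is not identified at any $p$.

Finally,
$$-\partial_t\log S^*(s,t,s|p)=h_2(t,z)\,\frac{m_2\{A_1(s|z),A_2(t|z)\}}{m_2\{A(t,z)\}}.$$
The derivative of this expression at $t=s$ is $\partial_sh_2+(\chi-1)h_1h_2$. The net survival functions therefore differ as well. ∎

## S3 Proof of Lemma 3

Write $f\sim\tilde f$ when $f(A)=\tilde f(\tilde A)$ on $\Omega$. A *word* is a finite product of the operators $X_1,X_2$, and $X_w$ denotes a word.

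**The cross-ratios agree.** By (3) and separation,
$$f\sim\tilde f\quad\Longrightarrow\quad X_kf\sim\tilde X_k\tilde f.\tag{S4}$$
We also have
$$f\text{ analytic on }Q,\ f\not\equiv0\quad\Longrightarrow\quad f(A)\ne0\text{ on a dense subset of }\Omega.\tag{S5}$$
Indeed, suppose that $f(A)=0$ on a nonempty open set. By (3) and separation, $(X_wf)(A)=0$ there for every word. Then all derivatives of $f$ vanish at a point of $Q$, so $f\equiv0$.

By (4) and separation, $B_k(\cdot,\lambda)\sim\tilde B_k(\cdot,\lambda)$ for every $\lambda>0$. Put $g_\lambda=\log\Gamma(\cdot,\lambda)$. From the definitions,
$$m_3\Gamma(\cdot,\lambda)=\int_0^\lambda\frac{du}{B_3(\cdot,u)},\qquad X_kg_\lambda=\frac{B_k}{B_3\,m_3\Gamma}\quad(k=1,2).\tag{S6}$$
Hence $m_3\Gamma\sim\tilde m_3\tilde\Gamma$. By (S4), also $X_wg_\lambda\sim\tilde X_w\tilde g_\lambda$ for every nonempty word. Applying (5) to $g_\lambda$ in both models yields
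$$\{\chi(A)-\tilde\chi(\tilde A)\}\,\{(X_2-X_1)g_\lambda\}(A)=0.$$
By Lemma 2(c) and (S5), for some $\lambda$ the second factor is nonzero on a dense set. Therefore $\chi\sim\tilde\chi$, and $X_w\chi\sim\tilde X_w\tilde\chi$ for every word.

**The normalized Laplace transforms agree.** Fix $p=(s,z)\in\Omega$ and let $a=A(p)$. Introduce the coordinates
$$v_1=-\log\frac{L_0(x_1,a_2)}{L_0(a)},\qquad v_2=-\log\frac{L_0(a_1,x_2)}{L_0(a)}.$$
The inverse map $x(v)$ is analytic on a neighborhood of $[0,\infty)^2$, and $x(0)=a$. Define
$$K(v,y)=\frac{L\{x(v),\,y/m_3(a)\}}{L_0(a)},\qquad\mu_k=-\partial_{v_k}\log K(v,0).$$
Then $\partial_{v_k}=\mu_kX_k$, and
$$\mu_1(v_1,0)=\mu_2(0,v_2)=1,\qquad\partial_{v_2}\mu_1=\partial_{v_1}\mu_2=(1-\chi)\mu_1\mu_2.\tag{S7}$$
Make the same construction in the second model, starting from $\tilde a=\tilde A(p)$.

We show by induction that the derivatives of $\mu_k$ and $\tilde\mu_k$ at $0$ agree. Suppose that they agree up to order $j$, which is true for $j=0$. A $v$-derivative of $\chi$ of order at most $j$ is a universal polynomial in these derivatives and in the values $X_w\chi(a)$. It therefore agrees in the two models.

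By (S7), a derivative of $\mu_1$ of order $j+1$ at $0$ vanishes if it involves only $v_1$. Otherwise it is a derivative of $(1-\chi)\mu_1\mu_2$ of order $j$. The same argument applies to $\mu_2$, which completes the induction.

Next consider $v\mapsto\log[m_3(a)\Gamma\{x(v),\lambda\}]$. Its value at $0$ agrees in the two models because $m_3\Gamma\sim\tilde m_3\tilde\Gamma$. Its derivatives at $0$ also agree, being universal polynomials in the derivatives of $\mu_k$ and in the values $X_wg_\lambda(a)$ for nonempty words.

By analyticity, this function and the $\mu_k$ agree on all of $[0,\infty)^2$. Inverting in $\lambda$, the function
$$\Lambda^\circ(v,y)=\Lambda\{x(v),y/m_3(a)\}$$
agrees too. Thus $K(v,0)$ and $\partial_{v_1}K(v,y)=e^{-\Lambda^\circ(v,y)}\partial_{v_1}K(v,0)$ agree. Since $K\to0$ as $v_1\to\infty$, we obtain $K=\tilde K$.

**The time scales agree.** Let $v(t)$ be the $v$-coordinates of $A(t,z)$, and let $y(t)=m_3(a)\{A_3(t|z)-A_3(s|z)\}$. By (2),
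$$\dot v_k=\frac{h_k}{\mu_k(v)},\qquad\dot y=\frac{h_3}{\partial_y\Lambda^\circ(v,0)},\qquad v(s)=0,\quad y(s)=0.$$
These equations are the same in both models, and so are their solutions. Since
$$S^*(t_1,t_2,t_3|p)=K\{(v_1(t_1),v_2(t_2)),\,y(t_3)\},$$
we conclude that $S^*=\tilde S^*$.

**The post-diagnosis hazard.** Let
$$\kappa=\log(\tilde\alpha_3/\alpha_3)=\log m_3(A)-\log\tilde m_3(\tilde A).$$
Since $\log m_3=\log(m_3\Gamma)-g_\lambda$, we have $X_k\log m_3\sim\tilde X_k\log\tilde m_3$. By (3), $\partial_s\kappa=0$. If $c_L=0$, letting $s\downarrow0$ shows that $\kappa$ equals the constant $\log\{m_3(0)/\tilde m_3(0)\}$.

Now suppose that $F$ is rigid. For any coordinate derivative $\partial$ on $\Omega$, put $\eta_k=m_k(A)\,\partial A_k-\tilde m_k(\tilde A)\,\partial\tilde A_k$. Differentiating $B_3(A,\lambda)=\tilde B_3(\tilde A,\lambda)$ and using (S4) gives
$$\eta_1(X_1B_3)(A,\lambda)+\eta_2(X_2B_3)(A,\lambda)=0\qquad\text{for all }\lambda.$$
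Rigidity and (S5), applied to the Jacobian, force $\eta_1=\eta_2=0$. Hence $\partial\kappa=\sum_k\eta_k(X_k\log m_3)(A)=0$. As $\Omega$ is connected, $\kappa$ is constant. ∎

## S4 Proof of Theorem 1

By Proposition 1 and Lemma 3, the characterization follows once we find $P$ such that (G) implies separation.

Suppose that (6) holds and that, for some $j$, $D_j\ne0$ on a nonempty open set $U'\subset U$. On $U'$,
$$h_j=-\sum_{k\ne j}h_k\,\frac{f_k(A)-\tilde f_k(\tilde A)}{f_j(A)-\tilde f_j(\tilde A)}.\tag{S8}$$
Fix $p_0=(s_0,z_0)\in U'$. Substitute (S8) wherever $h_j$ occurs in the four equations
$$\partial_sA_k=h_k/m_k(A),\qquad\partial_s\tilde A_k=h_k/\tilde m_k(\tilde A),\qquad k=1,2.$$
The resulting initial value problem involves two functions of three variables, namely $h_k$ for $k\ne j$. It also involves fourteen functions of two variables:

- the six functions $f_k,\tilde f_k$;
- the four functions $m_1,m_2,\tilde m_1,\tilde m_2$;
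- the four components of the initial values $A(s_0,\cdot)$ and $\tilde A(s_0,\cdot)$.

Regard the derivatives of these sixteen functions, of orders $0$ to $N$, as indeterminates. They are taken at $p_0$, $A(p_0)$, $\tilde A(p_0)$ or $z_0$, as appropriate. Their number is
$$2\binom{N+3}{3}+14\binom{N+2}{2}.$$

Every derivative of $(A,\tilde A)$ at $p_0$ of order at most $N$ is a universal rational function of these indeterminates. This follows from the chain rule, by induction on the number of differentiations in $s$. By (S8), the same holds for all $3\binom{N+3}{3}$ derivatives of $h$ of order at most $N$. The denominators are products of $D_j$, $m_k$ and $\tilde m_k$, which are nonzero at the points in question.

Since $\binom{N+3}{3}=\frac{N+3}{3}\binom{N+2}{2}$, for $N=40$ there are more rational functions than indeterminates. They are therefore algebraically dependent. So there is a nonzero polynomial $P_j$, depending only on $j$, that vanishes at the derivatives of $h$ at every $p_0\in U'$.

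Take $P=P_1P_2P_3$. Under (G), no such $U'$ exists, and separation follows.

For genericity, fix $p$. The derivatives of $h_k^0e^{q_k}$ at $p$, up to order 40, are analytic in the coefficients of $q=(q_1,q_2,q_3)$. They take all possible values subject to $h_k(p)>0$. Hence $P$ becomes a nonzero analytic function of $q$, and its zero set is Lebesgue-null. Take the union of these null sets over a countable dense set of points $p$. ∎

## S5 Proof of Theorem 2

We first show that the paths $s\mapsto A(s,z)$ cross one another.

**Lemma S1.** *Assume (7) and (C1).*

*(a) If $h_1f_1(A)+h_2f_2(A)=0$ on an open subset of $\Omega$, for locally defined smooth $f_1,f_2$, then $f_1(A)=f_2(A)=0$ there.*

*(b) The differential $dA$ has rank two on a dense open subset of $\Omega$.*

*Proof.* (a) Otherwise, on some nonempty open set, $r=\log(h_1/h_2)$ equals $f(A)$ for a smooth $f$. By (3),
$$r^*:=\partial_sr/h_1=(X_1f+e^{-f}X_2f)(A).$$
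The function $\sigma=-\log L_0(A)$ is also a function of $A$. So the map $(r,r^*,\sigma)$ has rank at most two.

Let $\zeta_k=\gamma_k^Tz$ and $r_0=\log(h_{01}/h_{02})$. By (C1) we may shrink the open set so that $r_0'\ne0$. Then
$$r=\zeta_1-\zeta_2+r_0(s),\qquad r^*=e^{-\zeta_1}r_0'(s)/h_{01}(s).$$
Thus $(s,r,r^*)$ can replace $(s,\zeta_1,\zeta_2)$ as local coordinates. By (S2),
$$\sigma=e^{\zeta_1}H_{01}+e^{\zeta_2}H_{02}=\frac{q_1(s)+e^{-r}q_2(s)}{r^*},\qquad q_k=\frac{r_0'H_{0k}}{h_{0k}}.$$
The rank bound forces $q_1'+e^{-r}q_2'=0$ on an open set of $(s,r)$. Hence $q_1$ and $q_2$ are nonzero constants on an interval. Their ratio is then constant, contrary to (C1).

(b) The rank is at least one, because $\partial_sA\ne0$. If it equalled one on an open set, the constant rank theorem would give a local function $f$ with $df\ne0$ and $f(A)=0$. Differentiating in $s$ contradicts (a). ∎

We now prove the theorem. Necessity in (a) follows from Section S2, whose models all have the same $h$ and so satisfy (7). For sufficiency we verify separation.

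An equivalent model satisfying (7) has the same $\gamma_1,\gamma_2$. By (S1), $\partial_e$ annihilates $h_1,h_2,A$ and $\tilde A$. Applying $\partial_e$ to (6) gives $D_3\,\partial_eh_3=0$, so $D_3=0$ by (C2). In particular, (4) gives $B_3\sim\tilde B_3$.

We next find analytic maps $\Psi,\tilde\Psi:Q\to\mathbb R^2$ such that $\Psi(A)=\tilde\Psi(\tilde A)$ and the Jacobian of $\Psi$ is not identically zero.

In case (b), take $\Psi=(B_3(\cdot,\lambda),B_3(\cdot,\lambda'))$, with the levels from the definition of rigidity.

In case (a), equations (3), (4) and (S6) give
$$\partial_s\{g_\lambda(A)\}=\frac{W-h_3B_3}{B_3\,m_3\Gamma}.$$
The right side is the same in both models. Integrating from $s=0$ gives $g_\lambda-g_\lambda(0)\sim\tilde g_\lambda-\tilde g_\lambda(0)$. Also $L_0\sim\tilde L_0$, by (S2). Take $\Psi=(\log L_0,\ g_\lambda-g_\lambda(0))$. Its Jacobian is $-m_1m_2(X_2-X_1)g_\lambda$, which is not identically zero for a suitable $\lambda$, by Lemma 2(c).

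In either case the Jacobian is nonzero on a dense open subset of $Q$. By Lemma S1(b), $\Psi(A)$ has rank two on a dense open subset of $\Omega$. At each point $p$ of this set, $\tilde\Psi$ must be locally invertible at $\tilde A(p)$. Near $p$ we then have $\tilde A=\tilde\Psi^{-1}\{\Psi(A)\}$.

So $D_1$ and $D_2$ are locally smooth functions of $A$, and Lemma S1(a) shows that they vanish. By continuity they vanish on all of $U$. Lemma 3 completes the proof. ∎

## S6 Proof of Theorem 3(a) and (b)

Call a linear form $\sum_{|\beta|\le3}c_\beta\partial^\beta|_p$ a *relation at $p$* if it annihilates $W(\cdot,\lambda)$ for every $\lambda$. The relations form a space of dimension $20-\operatorname{rk}(p)$.

(a) The rank of $dA$ is locally constant on a dense open set. At a point $p$ of this set, any nonzero $v\in\ker dA(p)$ extends to a smooth vector field $\xi$ with $\xi A=0$. Such a $v$ exists, since $A$ maps three variables to two.

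The four vectors $\xi^ih(p)\in\mathbb R^3$, $i=0,\dots,3$, satisfy a nontrivial equation $\sum_i\pi_i\,\xi^ih(p)=0$. Therefore
$$\mathcal D=\sum_{i=0}^3\pi_i\,\xi^i\big|_p$$
annihilates every function of the form $\sum_kh_kf_k(A)$. By (4), it is a relation.

Let $j$ be the largest index with $\pi_j\ne0$. Then $j\ge1$, because $h(p)\neq0$. The part of $\mathcal D$ of highest order is $\pi_j(v\cdot\nabla)^j$, which is nonzero. Hence $\operatorname{rk}\le19$ on a dense set. The set $\{\operatorname{rk}=20\}$ is open, so it is empty.

(b) The set $\{\operatorname{rk}=19\}$ is now open and dense. At each of its points the relation is unique up to scale, and its part of highest order determines the line through $v$.

Equivalent models have the same relations. So, on the dense open subset where $dA$ and $d\tilde A$ also have locally constant rank, both kernels are one-dimensional and
$$\ker dA=\ker d\tilde A.\tag{S9}$$
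Let $\xi$ locally span this kernel, and put $V=\det(h,\xi h,\xi^2h)$.

We claim that $V\ne0$ on a dense set. Suppose that $V$ vanished on an open set. On a smaller one there would be a smooth operator $\mathcal D'=\sum_{i\le j}\pi_i\xi^i$, with $j\le2$ and $\pi_j$ nowhere zero, such that $\mathcal D'h=0$. Then $\mathcal D'$ and $\partial_s\circ\mathcal D'$ would be relations of different orders, contrary to uniqueness.

If (6) holds, then (S9) gives $\xi D_k=0$. Hence $\sum_k(\xi^ih_k)D_k=0$ for $i=0,1,2$. So $D_k=0$ wherever $V\ne0$, and by continuity on all of $U$. This proves separation.

Let $\Omega_0$ be the dense open set on which $\operatorname{rk}=19$, $dA$ has rank two, and $V\ne0$. On $\Omega_0$, equation (8) defines differential operators $R_k$ of order at most two, with
$$R_k\Big\{\sum_jh_jf_j(A)\Big\}=f_k(A).\tag{S10}$$
We claim that, for $p\in\Omega_0$,
$$\text{the gradients }\nabla_xB_3\{A(p),\lambda\},\ \lambda>0,\text{ span }\mathbb R^2.\tag{S11}$$
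Suppose that some $u\neq0$ is orthogonal to all of them, and choose $\eta$ with $dA(p)\eta=u$. Then $w\mapsto\eta\cdot\nabla(R_3w)(p)$ is a relation. It does not annihilate $h_3f(A)$ when $u\cdot\nabla f\{A(p)\}\ne0$, so it is not a multiple of $\mathcal D$. This contradicts uniqueness.

By (S11), $F$ is rigid, and hence not nested. Lemma 3 gives the conclusions. ∎

## S7 Proof of Theorem 3(c)

Call $x\in Q$ *regular* if the 30 functions
$$\lambda\mapsto\partial_x^\beta B_k(x,\lambda),\qquad|\beta|\le3,\quad k=1,2,3,$$
are linearly independent.

**A sufficient condition for rank 19.** Suppose that $A(p)$ is regular, $dA(p)$ has rank two, and $V(p)\ne0$. By regularity, the vectors of derivatives of $(B_1,B_2,B_3)(\cdot,\lambda)$ at $A(p)$ span $\mathbb R^{30}$. So every relation at $p$ annihilates every function $\sum_kh_kf_k(A)$.

Take local coordinates $(A_1,A_2,u)$ with $\xi=\partial_u$ and $u(p)=0$. Since $V\ne0$, we can choose the $f_k$ to prescribe $\sum_kh_kf_k(A)$ and its first two $u$-derivatives freely on $\{u=0\}$. Thus all derivatives at $p$ of order at most three, except $\partial_u^3$, can be chosen freely. It follows that $\operatorname{rk}(p)=19$.

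**Regular points.** Put $b_k=\partial_k\Gamma/\partial_\lambda\Gamma$ for $k=1,2$, and $b_3=1/\partial_\lambda\Gamma$. Then $b_k=m_kB_k$. By the Leibniz rule, regularity is equivalent to independence of the 30 functions $\partial_x^\beta b_k(x,\cdot)$.

Each Taylor coefficient of these functions at $\lambda=0$ is a universal rational function of finitely many derivatives of $L$ at $(x,0)$. The denominators are powers of $\partial_1L$ and $\partial_1\partial_yL$. We show that some $30\times30$ minor $\Delta$ of the coefficient matrix is a nonzero rational function. For this it suffices to test one smooth germ, which need not be a Laplace transform.

Let $u_1=x_1\lambda^4$, $u_2=x_2\lambda^{20}$ and $\mathcal E=e^{u_1+u_2}$, and take
$$\Gamma=\lambda+\lambda^2(\mathcal E-1).$$
If $\Lambda$ is its local inverse, then this $\Gamma$ arises from the germ
$$L(x,y)=e^{-x_2}\Big[1-\int_0^{x_1}\exp\{-a-\Lambda((a,x_2),y)\}\,da\Big],$$
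which has $L(0,0)=1$. We have
$$\partial_\lambda\Gamma=1+\lambda\{2(\mathcal E-1)+(4u_1+20u_2)\mathcal E\}.$$
Write $n(\beta)=4\beta_1+20\beta_2$, and let $e_1,e_2$ be the unit vectors. At $x=0$ we obtain $b_3=1$ and
$$\partial_x^\beta b_3=-\{2+n(\beta)\}\,\lambda^{n(\beta)+1}\{1+O(\lambda)\}\qquad(\beta\ne0),$$
$$\partial_x^\beta b_k=\lambda^{n(\beta+e_k)+2}\Big[1-\big\{2^{|\beta|+1}-2+2^{|\beta|-1}n(\beta)\big\}\lambda+O(\lambda^2)\Big]\qquad(k=1,2).$$

The numbers $n(\nu)$, $|\nu|\le4$, are distinct multiples of 4. So the only equal orders of vanishing occur in the six pairs $\partial_x^\beta b_1,\ \partial_x^{\beta'}b_2$ with $\beta+e_1=\beta'+e_2=\nu$.

In such a pair, $|\beta|=|\beta'|$ and $n(\beta)\ne n(\beta')$. The difference therefore has order exactly $n(\nu)+3$. After replacing one member of each pair by the difference, all 30 orders are distinct. The minor $\Delta$ at these orders is nonzero.

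For a frailty distribution, the derivatives of $L$ at the origin are signed mixed moments. Let $\Pi$ be the numerator of $\Delta$ at $x=0$, written over a product of powers of $E\omega_1$ and $E(\omega_1\omega_3)$. If $\Pi(F)\ne0$, then $\Delta(x)$ is analytic on $Q$ and nonzero near the origin. The regular points then contain a dense open subset of $Q$.

Distinct monomials are linearly independent on $(0,\infty)^3$. Hence the moment vectors, up to any fixed order, of finitely supported distributions form a convex set with nonempty interior. By Carathéodory's theorem, all of them are attained with $N$ atoms once $N$ is large. So $\Pi$ is a nonzero polynomial in the atoms and weights, and it vanishes only on a null set.

**The determinant $V$.** By Lemma S1(b), on a dense open set $dA$ has rank two and $A(p)$ is regular.

On a dense open subset of this set, $V_0=h_1\,\xi h_2-h_2\,\xi h_1$ is nonzero. Otherwise $h_1/h_2$ would locally be a function of $A$, contrary to Lemma S1(a).

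Neither $A$ nor $\xi$ depends on $\gamma_3$. At each such point, $V/h_3$ is a polynomial in $\gamma_3$ with quadratic part $V_0\,(\gamma_3^T\xi z)^2$. This part is nonzero, because $\partial_sA\ne0$ implies $\xi z\ne0$. So $V(p)\ne0$ for almost every $\gamma_3$. Apply this at a countable dense set of points $p$. ∎

## S8 Proof of Theorem 4

Take $\Omega_0$ from Section S6, and first run Steps 2–4 with the true hazards.

By analyticity in the levels, the matrix of Step 2 has rank 19 at $p_0$ for almost every choice of $\lambda_1,\dots,\lambda_{19}$. It then has rank 19 near $p_0$, and $(c_\beta)$ is the unique relation.

Since $V\ne0$, this relation has order three. Its cubic part is a nonzero multiple of $(v\cdot\zeta)^3$, where $v$ spans $\ker dA$. The Laplacian of that cubic is a nonzero multiple of $v\cdot\zeta$. So Step 2 returns a smooth field that spans $\ker dA$.

By (S10), $\psi=B_3(A,\lambda_0)$. By (3) and (S10), $Y_k\{f(A)\}=(X_kf)(A)$. By (S11) and analyticity, the denominator in Step 4 is nonzero for almost every $\lambda_0$. By (5), Step 4 therefore returns $\chi\{A(p_0)\}$.

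The procedure integrates a hazard, inverts the result where its derivative is positive, differentiates finitely many times, and performs arithmetic. All denominators are nonzero at the truth. Consequently there are an integer $J$ and a constant $C$ such that
$$|\widehat\chi-\chi\{A(p_0)\}|\le C\,e_n$$
whenever $e_n$ is small enough. Here $e_n$ is the largest $C^J$ error of the occurrence and exposure density estimators. It is taken on a fixed compact box, with $p$ near $p_0$ and $0\le t-s\le\delta/2$.

It remains to bound $e_n$. Each density has at most four arguments, and is the density of the mean of independent, identically distributed random measures of bounded mass. Use a smooth product kernel of order $\ell$ and bandwidth $b$, one-sided in $t-s$. For derivatives of order at most $J+3$, the bias is $O(b^\ell)$ and the standard deviation is $O(n^{-1/2}b^{-J-7})$, uniformly on the box.

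Integrate the mean squared errors over the box, and use the Sobolev embedding $H^{J+3}\subset C^J$, which holds in dimension at most four. This gives
$$e_n=O_p\big(b^\ell+n^{-1/2}b^{-J-7}\big).$$
We may assume $\varepsilon<1/2$. Taking $b=n^{-\varepsilon/(J+7)}$ and $\ell\ge(J+7)/(2\varepsilon)$ yields $e_n=O_p(n^{-1/2+\varepsilon})$. ∎
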